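# Improved Rounding for Truncated Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies approximate maximum *a posteriori* estimation in discrete random fields with truncated linear or truncated quadratic pairwise potentials. The best published multiplicative bounds are $2+\sqrt2$ and $O(\sqrt M)$, where $M$ is the truncation factor. Both are attained by Range Expansion and by interval rounding of the linear programming (LP) relaxation. We introduce a rounding scheme, called the bracket scheme, and obtain a deterministic polynomial time algorithm with bound $(34+2\sqrt3)/11<3.406$ for the truncated linear metric. We also show that the integrality gap for this metric is at least $9/4$, which separates it from the Potts model. For the truncated quadratic semi-metric we prove a bound of $\sqrt M+4$ and an integrality gap of at least $\lfloor\sqrt M\rfloor$.

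**Keywords:** truncated convex models, metric labeling, multiplicative bounds, linear programming relaxation, integrality gap

## 1. Introduction

In stereo matching and image restoration, neighboring pixels usually take similar labels but occasionally differ sharply. Truncated convex potentials express this by charging for a difference in labels only up to a ceiling $M$. Minimizing the resulting energy is NP-hard, so algorithms are compared by their worst case multiplicative bounds.

Kumar, Veksler and Torr (2011) proved that their Range Expansion algorithm has bound $2+\sqrt2$ for the truncated linear metric and $O(\sqrt M)$ for the truncated quadratic semi-metric. This matches the LP rounding of Chekuri et al. (2005).

Our main result lowers the first bound to
$$\rho_0=\frac{34+2\sqrt3}{11}=3.4058\ldots$$
for every $M$ and any number of labels. The new ingredient is a family of nested intervals whose total size is a linear function of the fractional solution. We also determine the integrality gap of the quadratic model up to an additive constant, and raise the lower bound for the linear model from $2$ to $9/4$. The longer proofs are collected in the appendices.

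## 2. Related Work

For the truncated linear metric, the following bounds are known.

- The $\alpha$-expansion algorithm has bound $2M$ (Boykov et al., 2001).
- Local search over intervals of labels has bound $4$ (Gupta and Tardos, 2000).
- Interval rounding (Chekuri et al., 2005) and Range Expansion (Kumar et al., 2011) have bound $2+\sqrt2$.

Kumar and Dokania (2016) designed moves that match a large class of rounding procedures, including interval rounding. The recent overview of Chen and Zhu (2026) still lists $2+\sqrt2$ for this metric. The best lower bound on the integrality gap that we know of is $2$, inherited from the Potts model (Kleinberg and Tardos, 2002).

| | Interval rounding, Range Expansion | Bound proved here | Lower bound on the gap proved here |
|---|---|---|---|
| Trunc. linear | $3.4142\ldots$ | $3.4058\ldots$ | $\frac{18M-8}{8M-3}\to\frac94$ |
| Trunc. quadratic | $O(\sqrt M)$ | $\sqrt M+4$ | $\lfloor\sqrt M\rfloor$ |

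*Table 1: Earlier and new guarantees.*

Several of our tools are borrowed. Rounding by successive partial labelings, and its derandomization, are due to Kleinberg and Tardos (2002). Our linear gap instance builds on the source of the factor $2$ in their Potts example. The interval scheme is that of Chekuri et al. (2005). Reducing an edge to elementary changes follows Călinescu et al. (2000).

## 3. Preliminaries

### 3.1 Random Field

There are $n$ variables, a set of edges $\mathcal E$, and labels $0,\dots,h-1$. A labeling $f$ has energy
$$Q(f)=\sum_a\theta_a(f(a))+\sum_{(a,b)\in\mathcal E}w_{ab}D(f(a),f(b)),$$
where $\theta_a\ge0$, $w_{ab}\ge0$ and all data are rational. The linear model has $D(i,j)=\min\{|i-j|,M\}$. The quadratic model has $D(i,j)=\min\{(i-j)^2,M\}$. An algorithm has multiplicative bound $\rho$ if its energy never exceeds $\rho$ times the minimum.

### 3.2 The LP Relaxation

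The relaxation chooses a distribution $\mu_a$ over labels for each variable, and a coupling $\pi_{ab}$ of $\mu_a$ and $\mu_b$ for each edge. Write
$$U_a=\sum_i\theta_a(i)\mu_a(i),\qquad P_{ab}=\sum_{i,j}\pi_{ab}(i,j)D(i,j).$$
The objective is $U+P$, where $U=\sum_aU_a$ and $P=\sum w_{ab}P_{ab}$. Its minimum is at most the minimum energy. The integrality gap is the supremum, over instances, of the minimum energy divided by the LP minimum.

### 3.3 Proposal Schemes

A *scheme* is a measure space $\Omega$ of proposals together with a map $g^\mu$ on $\Omega$ for each finitely supported non-negative measure $\mu$ on the line. The value $g^\mu(\omega)$ is either a point in the support of $\mu$ or a symbol $*$. In the first case we say that $\mu$ *accepts* $\omega$.

Set $D(x,*)=D(*,x)=M$ and $D(*,*)=0$. Let $Z(\mu)$ be the measure of the proposals that $\mu$ accepts, and let
$$\Delta(\mu,\tilde\mu)=\int_\Omega D\big(g^\mu(\omega),g^{\tilde\mu}(\omega)\big)\,d\omega .$$

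Given an LP solution and constants $\gamma,\rho$, we round as follows, writing $g_a=g^{\mu_a}(\omega)$.

> **Initialization.** Let $S$ contain all variables.
>
> **Iteration.** For each proposal let $T=\{a\in S:g_a\ne*\}$. With edge sums restricted to edges inside $S$, define
> $$\mathrm{cost}=\sum_{a\in T}\theta_a(g_a)+\sum_{(a,b)}w_{ab}D(g_a,g_b),$$
> $$\mathrm{budget}=\gamma\sum_{a\in T}U_a+\rho\sum_{(a,b)\text{ meeting }T}w_{ab}P_{ab}.$$
> Choose a proposal with $T\neq\emptyset$ and $\mathrm{cost}\le\mathrm{budget}$. Set $f(a)=g_a$ on $T$ and remove $T$ from $S$.
>
> **Termination.** Stop when $S$ is empty.

**Lemma 1:** Suppose that, for all variables, labels and edges,

- $Z(\mu_a)\ge1$;
- the set $\{\omega:g_a=i\}$ has measure at most $\gamma\mu_a(i)$;
- $\Delta(\mu_a,\mu_b)\le\rho P_{ab}$.

Then at each iteration the valid choices have positive measure, and the output satisfies $Q(f)\le\gamma U+\rho P$ (Proof in Appendix A).

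## 4. Why Brackets?

For the upper bound in the linear model, divide all label positions by $M$ and multiply the weights by $M$. The labels become real numbers and the truncation becomes $1$. Since $D$ is a metric on $\mathbb R\cup\{*\}$, the function $\Delta$ obeys the triangle inequality. Let $\delta_x$ denote a unit mass at $x$.

**Definition 1:** A scheme has *parameters* $(\alpha,\beta,\gamma)$ if the following hold for all $\mu$, all $x,x'$ and all $\varepsilon>0$:

1. $Z(\mu)\ge\mu(\mathbb R)$;
2. the set $\{g^\mu=x\}$ has measure at most $\gamma\mu(x)$;
3. (insertion) $\Delta(\mu,\mu+\varepsilon\delta_x)\le\beta\varepsilon$;
4. (shift) $\Delta(\mu+\varepsilon\delta_x,\mu+\varepsilon\delta_{x'})\le\alpha\varepsilon|x-x'|$.

**Observation 1:** Such a scheme satisfies the hypotheses of Lemma 1 with $\rho=\max\{\alpha,2\beta\}$.

**Proof:** Transform $\mu_a$ into $\mu_b$ by moving the mass $\pi_{ab}(x,x')$ from $x$ to $x'$, one pair at a time. Use a shift if $|x-x'|\le1$. Otherwise delete the mass and then insert it. Each step costs at most $\rho\,\pi_{ab}(x,x')D(x,x')$, and the triangle inequality completes the proof. ∎

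The *interval scheme* of length $L$ has proposals $(s,t)\in\mathbb R\times(0,\infty)$ with measure $ds\,dt/L$. A measure $\mu$ accepts if $t<\mu([s,s+L))$. It then takes the smallest $y$ with $\mu([s,y])>t$. In our notation, the analysis of Chekuri et al. (2005) reads as follows.

**Lemma 2:** The interval scheme has parameters $(2+2/L,\ 1+L/2,\ 1)$ (Proof in Appendix B).

These parameters satisfy $\alpha+2\beta\ge4+2\sqrt2$, so averaging them over $L$ cannot beat $2+\sqrt2$. Insertion is expensive because it can shift labels all the way to the right end of the window. It would be cheaper for newly accepted proposals to enter near the middle. However, their labels must lie in the support of $\mu$, which may be far from the middle.

The bracket scheme lets the entry point depend on $\mu$. When the entry point is far from the inserted mass, fewer new proposals are accepted. The saving pays for the longer shift, and the result is $\alpha+2\beta=20/3<4+2\sqrt2$.

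## 5. The Bracket Scheme

### 5.1 Construction

A proposal consists of a position $s\in\mathbb R$, a threshold $t>0$ and a side, left or right. Each side carries the measure $ds\,dt$. The window is $[s,s+2]$. We describe the case $s=0$ and obtain the others by translation.

Mass outside $(0,2)$ is ignored, so all sums below run over $0<x<2$. For $y\in[0,2]$ define
$$A(y)=\sum_{x\le y}x\,\mu(x),\qquad B(y)=\sum_{x>y}(2-x)\,\mu(x),$$
$$u(y)=\frac{(2-y)A(y)+yB(y)}2=\frac12\sum_x\mu(x)\min\{x,y\}\,(2-\max\{x,y\}).$$
The kernel in the last sum is the classical Green's function of the interval. Thus $u$ is concave, piecewise linear, and zero at $0$ and $2$.

Let $H=\max u$. The measure $\mu$ accepts if and only if $t<H$. According to the side, it takes the label
$$\ell(t)=\min\{y:A(y)>t\}\qquad\text{or}\qquad r(t)=\min\{y:B(y)\le t\}.$$
We call $[\ell(t),r(t)]$ the *bracket* at height $t$.

### 5.2 Properties of the Brackets

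The right derivative of $u$ is $u'=(B-A)/2$. Therefore
$$A=u-yu',\qquad B=u+(2-y)u'.\tag{1}$$
Let $X$ be any maximizer of $u$.

**Property 1:** We have $A\le H\le B$ on $[0,X)$, and $B\le H\le A$ on $[X,2)$.

Indeed, concavity gives $u(y)\le H\le u(y)+(X-y)u'(y)$. Now apply (1), using $u'\ge0$ before $X$ and $u'\le0$ from $X$ onward.

**Property 2:** For $0<t<H$, both $\ell(t)$ and $r(t)$ exist and lie in the support of $\mu$. Moreover $\ell(t)\le X\le r(t)$, and
$$\ell(t)\le y\iff t<A(y),\qquad r(t)>y\iff t<B(y).\tag{2}$$

This follows from Property 1, since $A$ and $B$ are monotone right-continuous step functions that jump only on the support. Note also that $r(t)=\max\{y:\sum_{x\ge y}(2-x)\mu(x)>t\}$. Reflecting the window therefore exchanges the two sides.

**Property 3:** We have $Z(\mu)\ge\mu(\mathbb R)$.

One window contributes $2H\ge2u(1)=\sum_x\mu(x)\min\{x,2-x\}$. Integrate over windows and use $\int_0^2\min\{x,2-x\}\,dx=1$.

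**Property 4:** The set $\{g^\mu=x\}$ has measure at most $4\mu(x)$.

In one window, the two sides contribute at most $x\mu(x)$ and $(2-x)\mu(x)$. The windows containing a given point have measure $2$.

The analysis rests on the following identity. Its right side is linear in $\mu$, although $H$, $\ell$ and $r$ are not.

**Lemma 3:** For every $\mu$,
$$\int_0^H\big(2+r(t)-\ell(t)\big)\,dt=\sum_x x(2-x)\mu(x)$$
(Proof in Appendix C).

Let $\Delta_0$ be the contribution of the window $[0,2]$ to $\Delta$, integrated over $t$ and summed over both sides.

**Lemma 4:** For $x,x'\in[0,2]$,
$$\Delta_0(\mu,\mu+\varepsilon\delta_x)\le\varepsilon x(2-x),\qquad \Delta_0(\mu+\varepsilon\delta_x,\mu+\varepsilon\delta_{x'})\le2\varepsilon|x-x'|$$
(Proof in Appendix D).

Integrating the first inequality over windows gives $\beta=\int_0^2x(2-x)\,dx=4/3$. Now consider a shift between arbitrary points $x<x'$. Movement outside a window costs nothing, so the window at $s$ contributes at most $2\varepsilon$ times the length of $[x,x']\cap[s,s+2]$. The integral over $s$ is $4\varepsilon(x'-x)$. Together with Properties 3 and 4, this shows that **the bracket scheme has parameters $(4,\ 4/3,\ 4)$.**

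### 5.3 Multiplicative Bounds

**Theorem 1:** For the truncated linear metric, every feasible LP solution can be rounded in deterministic polynomial time to a labeling with
$$Q(f)\le1.6\,U+\frac{34+2\sqrt3}{11}\,P .$$
In particular, rounding an optimal LP solution gives the multiplicative bound $\rho_0<3.406$.

**Proof:** Set
$$L=1+\frac1{\sqrt3},\qquad p=\frac{9-4\sqrt3}{11}.$$
Take the disjoint union of the bracket scheme and the interval scheme of length $L$, scaling their measures by $p$ and $1-p$ respectively. The parameters combine linearly. Since $2/L=3-\sqrt3$,
$$\alpha=4p+(1-p)(5-\sqrt3)=\rho_0,\qquad 2\beta=\frac83p+(1-p)\Big(3+\frac1{\sqrt3}\Big)=\rho_0 .$$
Also $\gamma=1+3p<1.6$. Observation 1 and Lemma 1 give the bound on the energy.

For the running time, it suffices to list the vectors $(g_a)_a$ that occur with positive measure. The positions $s$ at which a window endpoint meets a label cut the $(s,t)$-plane into $O(h)$ strips. Within a strip, all decisions are determined by comparing $t$ with $O(nh)$ quantities: the values of $A$, $B$, $u$ and the cumulative masses at the labels. Each is a rational polynomial in $s$ of degree at most two.

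Sort the crossing points of these polynomials and choose one $s$ in each resulting open interval. For each such $s$, choose one $t$ in each gap between the polynomial values. This lists the required vectors in polynomial time. The rounding has at most $n$ iterations, and its comparisons can be made exactly in $\mathbb Q(\sqrt3)$. ∎

We now return to unscaled integer labels. For the quadratic model, inequality (12) of Kumar et al. (2011) charges $L+1+(2M-2)/L$ to a unit weight edge whose optimal labels are adjacent. For large $M$ this is about $2\sqrt{2M}$ at best. The interval scheme does better with the much longer length $L=M$.

**Theorem 2:** For the truncated quadratic semi-metric with integer $M\ge1$, every feasible LP solution can be rounded in deterministic polynomial time to a labeling with $Q(f)\le U+(\sqrt M+4)P$ (Proof in Appendix E).

## 6. Integrality Gaps

**Theorem 3:** For every integer $M\ge2$, the integrality gap for the truncated linear metric is at least $(18M-8)/(8M-3)$ (Proof in Appendix F).

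This value exceeds $2$ and tends to $9/4$ as $M$ grows.

Manokaran et al. (2008) proved the following under the Unique Games Conjecture. If this relaxation has an instance with gap $\sigma$ on a fixed finite label metric, then metric labeling on that metric is NP-hard to approximate within any constant below $\sigma$. Under the conjecture, therefore, every bound below $9/4$ is NP-hard to achieve for truncated linear models. This includes the bound $2$ that Kumar et al. (2011) established for local minima over smooth labelings.

**Theorem 4:** For every integer $M\ge1$, the integrality gap for the truncated quadratic semi-metric is at least $\lfloor\sqrt M\rfloor$ (Proof in Appendix G).

## 7. Concluding Remarks

**Summary.** The worst case integrality gap of the truncated linear metric lies between $9/4$ and $(34+2\sqrt3)/11$, and a deterministic algorithm achieves the upper value as its bound. The gap of the truncated quadratic semi-metric is $\sqrt M+O(1)$.

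**Discussion.** The gain over $2+\sqrt2$ is about $0.0084$, and the exact gap of the linear model remains open. Our algorithm solves the LP, whereas Range Expansion needs only minimum cuts. We make no claim about practical speed. It would be interesting to find efficient moves that exploit Lemma 3 directly.

## Appendix A. Proof of Lemma 1

Fix a non-empty $S$. Each variable of $S$ belongs to $T$ on a set of measure at least $1$. Hence each edge inside $S$ meets $T$ on such a set too. The hypotheses give
$$\int\mathrm{cost}\ \le\ \gamma\sum_{a\in S}U_a+\rho\sum_{(a,b)\text{ inside }S}w_{ab}P_{ab}\ \le\ \int\mathrm{budget}.$$
Both integrands vanish when $T=\emptyset$, and the set where $T\ne\emptyset$ has finite positive measure. So $\mathrm{cost}\le\mathrm{budget}$ on a subset of it of positive measure.

Account for each edge in the first iteration that labels one of its endpoints. If both are labeled then, the cost contains its final potential. Otherwise the cost contains the upper bound $w_{ab}M$. Hence the costs sum to at least $Q(f)$. Every variable and every edge enters exactly one budget, so the budgets sum to $\gamma U+\rho P$. ∎

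## Appendix B. Proof of Lemma 2

Each window containing $x$ assigns it to thresholds of total length $\mu(x)$. This gives conditions 1 and 2 with $\gamma=1$.

For $y$ in the window, an accepted label is at most $y$ exactly when $t<\mu([s,y])$. Writing $\nu=\mu-\tilde\mu$, we obtain
$$\Delta(\mu,\tilde\mu)\le\frac1L\int_{\mathbb R}\Big(|\nu([s,s+L))|+\int_s^{s+L}|\nu([s,y])|\,dy\Big)ds .$$

For an insertion, the right side equals $\frac\varepsilon L\int_0^L(1+z)\,dz=\varepsilon(1+L/2)$.

For a shift from $x$ to $x'=x+\tau$ with $\tau>0$, the first term is non-zero on a set of positions of length at most $2\tau$. The inner integrand is non-zero only if $x\le y<x'$ or $x<s\le x'$, a region of area at most $2L\tau$. The total is at most $\varepsilon\tau(2+2/L)$. ∎

## Appendix C. Proof of Lemma 3

By (2) and Property 1,
$$\int_0^H(2-\ell)\,dt=\int_0^2\min\{A,H\}\,dy=\int_0^XA\,dy+(2-X)H,$$
$$\int_0^Hr\,dt=\int_0^2\min\{B,H\}\,dy=XH+\int_X^2B\,dy .$$
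Integrating (1) by parts gives
$$\int_0^XA\,dy=2\int_0^Xu\,dy-XH,\qquad\int_X^2B\,dy=2\int_X^2u\,dy-(2-X)H .$$
The left side of the lemma is therefore $2\int_0^2u\,dy$. A unit mass at $x$ contributes to $u$ a triangle with base $2$ and height $x(2-x)/2$, which proves the identity. ∎

## Appendix D. Proof of Lemma 4

Let $\Phi(\mu)=\sum_xx(2-x)\mu(x)$. Tildes mark the quantities of a second measure $\tilde\mu$, and $z_+=\max\{z,0\}$. If $H\le\tilde H$, then
$$\Delta_0(\mu,\tilde\mu)\le\int_0^H\big(|\ell-\tilde\ell|+|\tilde r-r|\big)\,dt+2(\tilde H-H).$$
By Property 2, the last term is at most $\int_H^{\tilde H}(2+\tilde r-\tilde\ell)\,dt$. Using $|z|=z+2(-z)_+$ and applying Lemma 3 to both measures, we get
$$\Delta_0(\mu,\tilde\mu)\le\Phi(\tilde\mu)-\Phi(\mu)+2\int_0^H\big((\tilde\ell-\ell)_++(r-\tilde r)_+\big)\,dt.\tag{3}$$

*Insertion.* Adding mass cannot decrease $A$, $B$ or $H$. By (2), $\tilde\ell\le\ell$ and $\tilde r\ge r$. The integral in (3) vanishes, leaving $\varepsilon x(2-x)$.

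*Shift.* Now let $\mu$ and $\tilde\mu$ denote the measures before and after moving mass $\varepsilon$ from $x$ to $x'=x+\tau$, with $\tau>0$. The triangle inequality for $\Delta_0$ allows two reductions.

First, by moving the mass in steps, we may assume that no support point lies strictly between $x$ and $x'$. Then $u$ has constant slope on $(x,x')$, and this slope is an affine function of the mass moved so far.

Second, by splitting $\varepsilon$ into at most two parts, we may assume that the slope is non-negative both before and after the move, or non-positive at both times. Reflecting the window and exchanging $\mu$ with $\tilde\mu$ turns the latter case into the former.

Thus $u$ and $\tilde u$ each have a maximizer in $[x',2]$. On this interval
$$\tilde u(y)=u(y)+\varepsilon\tau(2-y)/2,$$
so $\tilde H\ge H$ and (3) applies.

Property 1 gives $\tilde B\ge\tilde H\ge H$ on $[0,x')$, while $\tilde B=B$ on $[x',2)$. By (2), $\tilde r(t)\ge r(t)$ for all $t<H$.

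The difference $\tilde A-A$ equals $0$ on $[0,x)$, equals $-\varepsilon x$ on $[x,x')$, and equals $\varepsilon\tau$ on $[x',2)$. By (2) again,
$$\int_0^H(\tilde\ell-\ell)_+\,dt\le\int_0^2(A-\tilde A)_+\,dy=\varepsilon x\tau .$$

Finally, $\Phi(\tilde\mu)-\Phi(\mu)=\varepsilon\tau(2-x-x')$. Substituting in (3),
$$\Delta_0(\mu,\tilde\mu)\le\varepsilon\tau(2-x-x')+2\varepsilon x\tau=\varepsilon\tau(2-\tau)\le2\varepsilon\tau .\qquad∎$$

## Appendix E. Proof of Theorem 2

Use the interval scheme on the integer labels with $L=M$. The integral over $s$ becomes a sum over integer $s$. The first two hypotheses of Lemma 1 hold with $\gamma=1$, and the proposals can be listed as in Theorem 1. It remains to bound $\Delta(\mu_a,\mu_b)$, which we do without the triangle inequality.

For integers $z\ge0$,
$$\min\{z^2,M\}\le z+\sqrt M\,(z-1)_+ .\tag{4}$$
For $z\le\sqrt M$ this follows from $z^2=z+z(z-1)$. For larger $z$ the right side is at least $M$.

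Fix $k\in\{0,1\}$ and consider proposals accepted by both endpoints. The quantity $(g_b-g_a-k)_+$ counts the integers $y$ with $g_a\le y$ and $y+k<g_b$. Such $y$ lie in $[s,s+L-2]$. For given $s$ and $y$, the corresponding thresholds have total length at most
$$\big(\mu_a([s,y])-\mu_b([s,y+k])\big)_+\le\pi_{ab}\{(i,j):i\in[s,y],\ j\notin[s,y+k]\}.$$

Let $n_k(i,j)$ count the pairs $(s,y)$ with $s\le i\le y\le s+L-2$ and $j\notin[s,y+k]$. Adding the symmetric estimate, the integral of $(|g_a-g_b|-k)_+$ over jointly accepted proposals is at most
$$\frac1L\sum_{i,j}\pi_{ab}(i,j)\big(n_k(i,j)+n_k(j,i)\big).$$
We have $n_k(i,i)=0$, and always $n_k\le L(L-1)/2$. Suppose $j=i+z$ with $z\ge1$. Then $n_k(i,j)\le(z-k)L$, because $i\le y<j-k$. Also $n_k(j,i)\le zL$, because $i<s\le j$. So a pair at distance $z$ has coefficient at most $\min\{2z-k,L\}$.

At most $2\min\{z,L\}$ windows contain exactly one of $i$ and $j$. The proposals accepted by exactly one endpoint therefore have measure at most $\frac2L\sum\pi_{ab}(i,j)\min\{|i-j|,L\}$. Each costs $M=L$.

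Combining these estimates with (4), the coefficient of $\pi_{ab}(i,j)$ in our bound on $\Delta$ is zero for $z=0$. For $z\ge1$ it is at most
$$\min\{2z,M\}+\sqrt M\min\{2z-1,M\}+2\min\{z,M\}\le(\sqrt M+4)\min\{z^2,M\},$$
since $z\le z^2$ and $2z-1\le z^2$. Lemma 1 completes the proof. ∎

## Appendix F. Proof of Theorem 3

Fix $M$ and let $N\to\infty$. Implied constants depend only on $M$.

*States.* A state is one of the sets $\emptyset$, $\{0,M\}$ or $\{x\}$ with $0\le x\le M$. Define a connected graph on the states, with weights $\lambda_e$:

- join $\{0,M\}$ to $\{0\}$ and to $\{M\}$, each with weight $4M-2$;
- join $\emptyset$ to $\{0\}$ and to $\{M\}$, each with weight $2M-1$;
- join $\{x\}$ to $\{x+1\}$ with weight $2M$, for $0\le x<M$.

Give state $c$ a multiplicity $\kappa_c$. It is $8M-4$ for $\{0,M\}$, it is $1$ for $\emptyset$, $\{0\}$ and $\{M\}$, and it is $2$ otherwise.

We claim that every choice of values $g(c)\in c\cup\{*\}$ satisfies
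$$\sum_{e=\{c,c'\}}\lambda_eD(g(c),g(c'))\ge M\sum_c\kappa_c\mathbf 1[g(c)\ne*].\tag{5}$$
Let $a_x$ and $b$ indicate that $g(\{x\})\neq*$ and $g(\{0,M\})\ne*$ respectively. Before weighting, the first group of edges contributes at least $M(2b-a_0-a_M+a_0a_M)$. This is trivial for $b=0$, and for $b=1$ it follows by checking the four values of $(a_0,a_M)$. The second group contributes $M(a_0+a_M)$. The third contributes
$$\sum_{x<M}\Big(\frac{a_x+a_{x+1}}2+\big(M-\tfrac12\big)|a_x-a_{x+1}|\Big)\ge\sum_{x<M}\frac{a_x+a_{x+1}}2+\big(M-\tfrac12\big)(a_0+a_M-2a_0a_M).$$
The weighted sum of these three bounds is $M(8M-4)b+M\sum_{x<M}(a_x+a_{x+1})$, which proves (5).

*The instance.* Take $N\sum_c\kappa_c$ blocks, where block $i$ consists of the labels $2Mi+\{0,\dots,M\}$. Labels in different blocks are at truncated distance $M$.

There is one variable for each assignment $\sigma$ of states to blocks that uses every state $c$ exactly $\kappa_cN$ times. Its *list* is $\bigcup_i(2Mi+\sigma_i)$, of size $m=(18M-8)N$. Its unary potential is zero on the list. Elsewhere it is large enough that optimal labelings respect all lists.

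Write $\sigma^{ij}$ for $\sigma$ with the states of blocks $i$ and $j$ swapped. If $\{\sigma_i,\sigma_j\}=e$ is an edge of the state graph, join $\sigma$ and $\sigma^{ij}$ by an edge of type $e$. Spread the total weight $\lambda_e$ evenly over the edges of type $e$.

Give each variable the uniform distribution on its list. Edges in the first two groups then have couplings of cost $M/m$, and edges in the third have couplings of cost $2/m$. The LP minimum is therefore at most
$$\frac{2M(8M-3)}{(18M-8)N}.\tag{6}$$

*Symmetrization.* Let $f$ be an optimal labeling. By Theorem 1, $Q(f)=O(1/N)$. Permutations of the blocks act on variables and their lists, and are transitive on the edges of each type. Let $F$ be the image of $f$ under a uniformly random permutation. Then $Q(f)=\sum_e\lambda_eQ_e$, where $Q_e=\mathbb E\,D(F(\sigma),F(\sigma^{ij}))$ for any edge of type $e$.

Let $F_k(\sigma)$ be the position of $F(\sigma)$ within block $k$ if it lies there, and $*$ otherwise. The probability $h_c=\Pr[F_k(\sigma)\ne*]$ depends only on $c=\sigma_k$, and
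$$\sum_c\kappa_ch_c=1/N.\tag{7}$$

*Step 1: a swap rarely affects a third block.* The endpoints of any edge receive different labels with probability $O(1/N)$. Moreover, any swap is a composition of $O(1)$ edges. This follows by induction on distance in the state graph, using
$$(c,c',c'')\to(c,c'',c')\to(c',c'',c)\to(c'',c',c).$$
Hence $\Pr[F(\sigma)\ne F(\sigma^{ij})]=O(1/N)$ for every swap.

A change of label affects $F_k$ for at most two blocks $k$. Each $k\notin\{i,j\}$ belongs to a class of at least $N-2$ blocks that are symmetric with respect to $\sigma$ and $\sigma^{ij}$. Thus
$$\Pr[F_k(\sigma)\ne F_k(\sigma^{ij})]=O(N^{-2})\qquad(k\notin\{i,j\}).\tag{8}$$

*Step 2: the two swapped blocks pay separately.* For an edge of type $e$, put $q_e=\mathbb E\,D(F_i(\sigma),F_i(\sigma^{ij}))$. By symmetry, block $j$ gives the same value. The distance between $F(\sigma)$ and $F(\sigma^{ij})$ is at least the sum of the two block distances, unless one label lies in block $i$ and the other in block $j$. In that event it falls short by $M$.

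To bound the probability of this event, choose $i'\ne i$ with $\sigma_{i'}=\sigma_i$. The assignments $\sigma^{ij}$ and $\sigma^{i'j}$ differ by swapping $i$ and $i'$. By (8),
$$\Pr[F_i(\sigma)\ne*,\ F_j(\sigma^{ij})\ne*]\le\Pr[F_i(\sigma)\ne*,\ F_j(\sigma^{i'j})\ne*]+O(N^{-2}).$$
Fix $i'$ and let $i$ range over the other blocks of its state. The events on the right are disjoint, equally likely, and contained in an event of probability at most $1/N$. Each therefore has probability $O(N^{-2})$. The case with $i$ and $j$ exchanged is identical. Hence
$$Q_e\ge2q_e-O(N^{-2}).\tag{9}$$

*Step 3: applying (5).* Fix $\sigma$ and a block $k$ with $\sigma_k=\emptyset$. For each non-empty state $c$, choose a block $j_c$ in that state and put $\sigma^c=\sigma^{kj_c}$. Put $\sigma^\emptyset=\sigma$, and define $g(c)=F_k(\sigma^c)$.

Consider an edge $e=\{c,c'\}$ with $c'\ne\emptyset$. Swapping $k$ and $j_{c'}$ in $\sigma^c$ traverses an edge of type $e$. The result equals $\sigma^{c'}$ if $c=\emptyset$. Otherwise it differs from $\sigma^{c'}$ by swapping $j_c$ and $j_{c'}$. By (8),
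$$\mathbb E\,D(g(c),g(c'))\le q_e+O(N^{-2}).$$
Taking expectations in (5) and using (7) gives $\sum_e\lambda_eq_e\ge M/N-O(N^{-2})$. By (9), $Q(f)\ge2M/N-O(N^{-2})$. Divide by (6) and let $N\to\infty$. ∎

## Appendix G. Proof of Theorem 4

Let $k=\lfloor\sqrt M\rfloor$. The claim is trivial for $k=1$, so assume $k\ge2$. Take a cycle of variables $0,\dots,k$ with unit weights, and labels $0,\dots,N(k+1)-1$. Variable $a$ has zero unary potential on the labels congruent to $a$ modulo $k+1$, and a prohibitive potential elsewhere.

Give each variable the uniform distribution on its $N$ permitted labels. Along each edge, couple label $i$ with label $i+1$, except that the largest label is coupled with $0$. The LP value is at most $k+1+M/N$.

In any permitted labeling, the $k+1$ increments around the cycle are congruent to $1$ modulo $k+1$ and sum to zero. All are non-zero, and at least one is at most $-k$. The energy is therefore at least $k+k^2$. The resulting lower bound on the ratio tends to $k$ as $N\to\infty$. ∎
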